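# Worst-Agent Accuracy under Partial Feedback: A Sharp $\sqrt{\ln N}$ Law for Neighborhood-Error Control of Servicing Spacecraft

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative spacecraft servicing, each servicer may sense only some components of its position relative to the target. Distributed controllers merge this measurement with inter-agent displacements into one neighborhood error. This work determines how far errors of size $\varepsilon$ in the target measurements can displace the worst servicer, when inter-agent displacements are exact and the controller uses only the neighborhood errors.

With normalized full-position sensors, the optimal ultimate error is $\varepsilon$ on every connected undirected graph. With partial sensors, consider all networks of at most $N$ agents whose interaction matrix has smallest eigenvalue at least a fixed $\lambda\in(0,1)$. The optimal ultimate error on the worst such network is shown to be
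$$\varepsilon\Big(\sqrt{\tfrac{\ln N}{8\lambda}}+o(1)\Big).$$
The lower bound covers nonlinear, adaptive, and centralized laws, and it uses only constant biases. A distributed position-only controller of sufficiently high bandwidth approaches the bound for time-varying errors and unknown second-order dynamics of linear growth. The dependence on $N$ disappears for a fixed finite set of normalized sensors, for graphs of polynomial growth, and after a logarithmic reweighting of the neighborhood error.

## 1 Introduction

Inspection, repair, and removal of a defunct spacecraft can be shared among several servicers, none of which needs a complete navigation suite. A camera, for instance, resolves two components of relative position and leaves the third to other vehicles. Since one misplaced servicer can cause a collision, the relevant accuracy is that of the worst vehicle.

The work in [1], building on [2], addresses this problem with a $\rho$-filter and a Lyapunov-based deep neural network (Lb-DNN). Measurements enter the controller only through a neighborhood error $\eta$, which equals the tracking error multiplied by an interaction matrix $\mathcal H$. A rank condition called trackability makes $\mathcal H$ positive definite. Cellular sheaves extend this architecture to several targets in [3]. Both analyses assume exact measurements and bound the Euclidean norm of the ensemble error, although the simulation in [1] adds noise to the target measurements.

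Under full feedback, such errors are easily accounted for. Each agent settles at an average of the reported target positions, as in containment control [4], so no agent is more wrong than the worst sensor. Partial feedback destroys this property. For example, two cameras whose boresights differ by an angle $\alpha$ can turn biases of size $\varepsilon$ into a displacement $\varepsilon\csc(\alpha/2)$. In that example $\lambda_{\min}(\mathcal H)\le\sin^2(\alpha/2)$, so poor conditioning explains the loss. The following question then arises, and it appears not to have been posed: *if $\mathcal H\succeq\lambda I$, how much can the network amplify a bounded sensor error at a single agent?*

The matrix $\mathcal H$ also governs consensus-plus-innovations estimators [5] and network flows for linear equations [6], where the emphasis is on convergence. Scaling laws for estimation from relative measurements [7] concern variances under random noise. Scalable input-to-state stability results [8, 9] rest on local small-gain conditions, which trackability does not supply. A Euclidean Lyapunov argument bounds the amplification by $\sqrt{N/\lambda}$. For normalized sensors, adding a mixed maximum norm of the kind used in [10] improves this to order $(\ln N)/\lambda$. Neither argument shows whether any growth occurs.

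This work shows that the worst-case amplification is $\sqrt{\ln N/(8\lambda)}$, up to an additive term that vanishes as $N\to\infty$ with $\lambda\in(0,1)$ fixed. Growth of order $\sqrt{\ln N}$ already occurs on graphs of maximum degree six with uniformly well-conditioned $\mathcal H$. In these networks, switching off the partial sensors restores an amplification of one. Thus additional sensors can make the worst agent less accurate by an unbounded factor, even though they only increase $\mathcal H$. No controller driven by $\eta$ alone avoids the loss, and a distributed position-only controller comes arbitrarily close to the upper bound. Inter-agent measurements are taken to be exact throughout.

Several known ideas are used. The upper bound combines the Stroock–Varopoulos inequality [11] with a recursion on moments, in the spirit of [12]. The closest analytic precedent is Vogt's bound on the torsion function in terms of the first Dirichlet eigenvalue [13]. The observer has the structure of the one in [1], and the feedback uses the serial consensus factorization of Hansson and Tegling [14].

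## 2 Notation and Preliminaries

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. For a stacked vector $x=(x_i)$ with one block per agent, $\|x\|_\infty\triangleq\max_i\|x_i\|$. The same symbol denotes the induced matrix norm.

For a stable proper rational transfer matrix $G$, the peak gain $\|G\|_{\rm pk}$ is the zero-state gain induced by $\sup_t\|\cdot\|_\infty$. It is subadditive, submultiplicative, and invariant under rescaling of time, and it dominates $\|G(0)\|_\infty$. For an exponentially stable realization with any initial state and a bounded input, the limit superior of the output norm is at most $\|G\|_{\rm pk}$ times that of the input norm.

### 2.1 Algebraic Graph Theory

Let $\mathcal G=(\mathcal V,E)$ be a connected, undirected, unweighted graph with $N\ge2$ nodes, neighbor sets $\mathcal N_i$, maximum degree $\Delta$, and Laplacian $\mathcal L$. Two standard facts are needed for a nonnegative diagonal matrix $B$. Inequalities between vectors are entrywise.

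- **(G1)** If $h>0$ and $(\mathcal L+B)h\ge\lambda h$, then $\mathcal L+B\succeq\lambda I$. This follows by pairing with a nonnegative eigenvector for the smallest eigenvalue.
- **(G2)** If $B$ has a positive diagonal and $(\mathcal L+B)h\ge0$, then $h\ge0$. This follows by inspecting the smallest entry of $h$.

### 2.2 A Vector Stroock–Varopoulos Inequality

**Lemma 1.** *Let $p\ge1$ be an integer and $\kappa_p\triangleq(2p-1)/p^2$. For all $x,y\in\mathbb R^3$,*
$$(x-y)^\top\big(\|x\|^{2p-2}x-\|y\|^{2p-2}y\big)\ge\kappa_p\big\|\,\|x\|^{p-1}x-\|y\|^{p-1}y\,\big\|^2 .$$

*Proof.* For fixed $\|x\|$ and $\|y\|$, both sides are affine in $x^\top y$. It therefore suffices to treat collinear vectors, that is, real numbers $x\ge y$. The claim is then the Cauchy–Schwarz inequality
$$\Big(\int_y^x p|t|^{p-1}dt\Big)^2\le(x-y)\int_y^x p^2|t|^{2p-2}dt.\qquad\square$$

## 3 Problem Formulation

### 3.1 System Dynamics

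Let $q_0,q_i\in\mathbb R^3$ be the positions of the target and of servicer $i\in\mathcal V$, and let $e_i\triangleq q_0-q_i$. The known invertible input matrix of [1] is absorbed into the input, so that
$$\ddot e_i=f_i(t,e,\dot e)-u_i. \tag{1}$$
The unknown function $f_i$ collects the target acceleration, the servicer drift, and disturbances.

**Assumption 1.** The function $f=(f_i)$ is continuous and locally Lipschitz in $(e,\dot e)$. It satisfies $\|f\|_\infty\le\bar f+\ell(\|e\|_\infty+\|\dot e\|_\infty)$ for known $\bar f,\ell\ge0$.

### 3.2 Multi-Spacecraft System Model

Servicer $i$ measures $d_{i,j}=q_j-q_i$ for $j\in\mathcal N_i$, together with
$$y_i=C_ie_i+v_i(t).$$
The constant matrix $C_i$ is known to that servicer, and $C_i=0$ if it cannot sense the target. A *network* consists of $\mathcal G$ and the matrices $C_i$.

A sensor is *normalized* if its rows are orthonormal. A normalized sensor of rank three is called *full*. One of rank two is called a *camera*, and its kernel is its *boresight*.

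**Assumption 2.** The error $v=(v_i)$ is piecewise continuous, and $\|v(t)\|_\infty\le\varepsilon$ for all $t$, where $\varepsilon>0$.

The neighborhood error of [1] is $\eta_i\triangleq\sum_{j\in\mathcal N_i}d_{i,j}+C_i^\top y_i$. With $\mathbf C\triangleq\operatorname{blkdiag}(C_i)$, its ensemble form is
$$\eta=\mathcal He+\mathbf C^\top v,\qquad \mathcal H\triangleq\mathcal L\otimes I_3+\mathbf C^\top\mathbf C. \tag{2}$$
The quadratic form of $\mathcal H$ is
$$x^\top\mathcal Hx=\sum_{\{i,j\}\in E}\|x_i-x_j\|^2+\sum_i\|C_ix_i\|^2. \tag{3}$$
Hence $\mathcal H\succ0$ exactly when the trackability condition $\operatorname{rank}\sum_iC_i^\top C_i=3$ holds. All networks below satisfy this condition.

**Definition 1.** A network has *margin* $\lambda>0$ if $\mathcal H\succeq\lambda I$.

Testing (3) on consensus vectors gives $\frac1N\sum_iC_i^\top C_i\succeq\lambda I_3$. In particular, $\lambda\le1$ for normalized sensors.

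### 3.3 Control Objective

An *$\eta$-feedback* is a deterministic causal law that computes $u$ from the history of $\eta$ and yields a well-posed closed loop. It may be nonlinear, centralized, and tailored to the network. The accelerations commanded in [1], including the Lb-DNN term, are computed from this information.

The objective is to determine the optimal worst-agent error
$$\mathcal E\triangleq\inf_{\eta\text{-feedback}}\ \sup\ \limsup_{t\to\infty}\|e(t)\|_\infty .$$
The supremum is over the initial states of (1) and all $f$ and $v$ satisfying Assumptions 1 and 2. The analysis compares $\mathcal E$ with the static and dynamic gains
$$\Gamma\triangleq\|\mathcal H^{-1}\mathbf C^\top\|_\infty\ \le\ \gamma\triangleq\|(sI+\mathcal H)^{-1}\mathbf C^\top\|_{\rm pk}.$$

## 4 Control Design

### 4.1 Distributed Observer-based Control Design

Select a ratio $\sigma\in(0,1)$ and a bandwidth $\Omega>0$. Set $k_1\triangleq\Omega$, $k_2\triangleq\sigma\Omega$, and
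$$P(s)=s^3+a_2s^2+a_1s+a_0\triangleq(s+\sigma\Omega)(s+\Omega)(s+\Omega/\sigma).$$
With $\tilde\eta_i\triangleq\eta_i-\hat\eta_i$, the observer and filter are
$$\dot{\hat\eta}_i=\hat\zeta_i,\qquad \dot{\hat\zeta}_i=-(\mathcal Hu)_i+a_1\tilde\eta_i+\rho_i,\qquad \dot\rho_i=-a_2\rho_i+(a_0-a_1a_2)\tilde\eta_i. \tag{4}$$
The $\rho$-filter of [1] produces the same transfer structure with a different parameterization of $P$. The control input is
$$u_i=(k_1+k_2)\hat\zeta_i+k_1k_2(\mathcal H\hat\eta)_i. \tag{5}$$
Since $(\mathcal Hx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)+C_i^\top C_ix_i$, each servicer needs only $\hat\eta_j$ and $u_j$ from its neighbors. No velocity is measured, and there is no algebraic loop.

### 4.2 Ensemble Analysis

Let $\chi\triangleq\hat\eta-\mathcal He$, so that $\tilde\eta=\mathbf C^\top v-\chi$. Equations (1) and (4) give $\ddot\chi=a_1\tilde\eta+\rho-\mathcal Hf$. Each coordinate of the $(\chi,\dot\chi,\rho)$ subsystem has characteristic polynomial $P$. In transfer form,
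$$\chi=T\,\mathbf C^\top v-S\,\mathcal Hf,\qquad T\triangleq\frac{a_1s+a_0}{P},\quad S\triangleq\frac{s+a_2}{P}.$$
Substituting (5) into (1) yields
$$(sI+k_1\mathcal H)(sI+k_2\mathcal H)e=f-\big((k_1+k_2)sI+k_1k_2\mathcal H\big)\chi .$$
With $v$ and $f$ regarded as inputs, the closed loop is therefore an exponentially stable cascade. Define
$$R_j\triangleq k_j(sI+k_j\mathcal H)^{-1},\qquad M\triangleq\frac{k_1R_1-k_2R_2}{k_1-k_2}.$$
A partial fraction expansion gives
$$e=G_vv+G_ff,\qquad G_v\triangleq-TM\mathbf C^\top,\qquad G_f\triangleq\frac{R_1R_2}{k_1k_2}+SM\mathcal H. \tag{6}$$

## 5 Stability Analysis

### 5.1 Upper Bound

The gain $\gamma$ is the supremum of $\|x(t)\|_\infty$ over the solutions of
$$\dot x=-\mathcal Hx-\mathbf C^\top v,\qquad x(0)=0,\qquad\|v(t)\|_\infty\le1. \tag{7}$$
Let $K_N$ be the least positive integer $p$ with $\mathrm e^p\ge22Np^3$. Then $K_N=\ln N+3\ln\ln N+O(1)$.

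The error enters each agent only in directions that the same agent damps. The next lemma exploits this through a cascade of Lyapunov functions.

**Lemma 2.** *In any network with margin $\lambda$, the solutions of (7) satisfy*
$$\frac1N\sum_i\|x_i(t)\|^{2p}\le22p^3\mathrm e^{-p}\Big(\frac p{8\lambda}\Big)^p \tag{8}$$
*for all $t\ge0$ and all integers $p\ge1$. Consequently, $\gamma\le\sqrt{K_N/(8\lambda)}$.*

*Proof.* Let $V_p\triangleq\frac1N\sum_i\|x_i\|^{2p}$, $V_0\triangleq1$, and $z_i\triangleq\|x_i\|^{p-1}x_i$. Differentiating $V_p$ and applying Lemma 1 on each edge yields
$$\frac N{2p}\dot V_p\le-\kappa_p\sum_{\{i,j\}\in E}\|z_i-z_j\|^2-\sum_i\|C_iz_i\|^2+\sum_i\|x_i\|^{p-1}\|C_iz_i\|. \tag{9}$$
Take any $\kappa\in(0,1)$ with $\kappa\le\kappa_p$. By (3), the first two sums contribute at most
$$-\kappa\lambda NV_p-(1-\kappa)\sum_i\|C_iz_i\|^2.$$
Completing the square in $\|C_iz_i\|$ gives
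$$\frac1{2p}\dot V_p\le-\kappa\lambda V_p+\frac{V_{p-1}}{4(1-\kappa)}.$$
Since $V_p(0)=0$, the numbers $m_p\triangleq(8\lambda)^p\sup_tV_p(t)$ satisfy
$$m_p\le\frac2{\kappa(1-\kappa)}\,m_{p-1},\qquad m_0=1. \tag{10}$$

For $p=1$, the choice $\kappa=1/2$ gives $m_1\le8$. For $p\ge2$, choose $\kappa=\kappa_p$, so that $1-\kappa=(p-1)^2/p^2$. The factor in (10) is then
$$p\cdot\frac{2p}{2p-1}\Big(\frac p{p-1}\Big)^2\le p\Big(\frac p{p-1}\Big)^{5/2},$$
because $(2p-1)^2\ge4p(p-1)$. The product telescopes to $m_p\le8\,p!\,p^{5/2}$. The bounds $p!\le\mathrm e\,p^{p+1/2}\mathrm e^{-p}$ and $8\mathrm e<22$ give (8).

Finally, $p=K_N$ yields $\|x\|_\infty^{2p}\le NV_p\le(p/(8\lambda))^p$. $\square$

Lemma 2 also describes the distribution of errors across the fleet. Under any constant bias, the configuration with $\eta=0$ is $e=-\mathcal H^{-1}\mathbf C^\top v$. By (8) and Markov's inequality, the fraction of servicers displaced by at least $\varepsilon\sqrt{p/(8\lambda)}$ is at most $22p^3\mathrm e^{-p}$. The displacements thus have a Gaussian tail, although nothing in the model is random.

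To state the closed-loop result, define
$$\beta\triangleq\frac{1+\sigma}{1-\sigma},\quad \tau\triangleq\frac{1+\frac12\ln N}{\lambda},\quad \Lambda\triangleq2\Delta+\max_i\|C_i\|^2,\quad \mu\triangleq(1+\tau)(1+\Lambda).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold in a network with margin $\lambda$. There is a constant $c$, depending only on $\sigma$, such that the following holds whenever $\Omega\ge c(1+\ell)\mu$. From every initial state, all signals of (1), (4), and (5) are bounded, and*
$$\limsup_{t\to\infty}\|e(t)\|_\infty\le\Big(\beta^2+\frac{c\,\ell\mu^2}{\Omega}\Big)\gamma\varepsilon+\frac{c\,\mu^2\bar f}{\Omega^2}. \tag{11}$$

*Proof.* If $i$ maximizes $\|x_i\|$, then $x_i^\top(\mathcal Hx)_i\ge0$. Hence $\mathrm e^{-t\mathcal H}$ does not increase $\|\cdot\|_\infty$. Combined with Euclidean decay, this gives
$$\|\mathrm e^{-t\mathcal H}\|_\infty\le\min\{1,\sqrt N\mathrm e^{-\lambda t}\}.$$
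Integration and rescaling of time yield $\|R_j\|_{\rm pk}\le\tau$. Rescaling also gives $\|R_j\mathbf C^\top\|_{\rm pk}=\gamma$. Therefore
$$\|M\|_{\rm pk}\le\beta\tau,\qquad\|M\mathbf C^\top\|_{\rm pk}\le\beta\gamma.$$

For $\Omega=1$, the observer transfer function factors as
$$T=\Big(1+\sigma+\sigma^2-(\sigma+\sigma^2)\frac{\sigma}{s+\sigma}\Big)\frac1{(s+1)(\sigma s+1)}.$$
Thus $\|T\|_{\rm pk}\le1+2\sigma+2\sigma^2\le\beta$, and rescaling extends this to every $\Omega$. The functions $sT/\Omega$, $\Omega^2S$, and $\Omega sS$ are stable proper functions of $s/\Omega$ whose coefficients depend only on $\sigma$. Moreover, $\|\mathcal H\|_\infty\le\Lambda$ and
$$\frac{sR_1R_2}{k_1k_2}=\frac{R_1-R_2}{k_1-k_2}.$$
Consequently, (6) gives, for some $c_0\ge\beta^2$ depending only on $\sigma$,
$$\|G_v\|_{\rm pk}\le\beta^2\gamma,\quad\|sG_v\|_{\rm pk}\le c_0\Omega\gamma,\quad\|G_f\|_{\rm pk}\le\frac{c_0\mu^2}{\Omega^2},\quad\|sG_f\|_{\rm pk}\le\frac{c_0\mu}{\Omega}. \tag{12}$$

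Set $c\triangleq4c_0^2$. Then $\Omega\ge\mu\ge1$ and $2c_0\ell\mu/\Omega\le1/2$. Solutions are global by linear growth. On every interval $[0,t]$, (12) gives
$$\sup\big(\|e\|_\infty+\|\dot e\|_\infty\big)\le c_{\rm init}+2c_0\Omega\gamma\varepsilon+\frac{2c_0\mu}{\Omega}\sup\|f\|_\infty,$$
where $c_{\rm init}$ bounds the response to the initial state. Assumption 1 closes this loop with gain at most $1/2$. Hence $f$ is bounded, and so are all other signals.

The same inequality holds for limits superior, without $c_{\rm init}$. It yields
$$\limsup_{t\to\infty}\|f\|_\infty\le2\bar f+4c_0\ell\Omega\gamma\varepsilon.$$
Substitution into (6), using (12), proves (11). $\square$

For bounded degree, normalized sensors, and fixed $\lambda,\sigma,\ell,\bar f,\varepsilon$, a bandwidth of order $\ln^2N$ therefore makes the contribution of the unknown dynamics an arbitrarily small fraction of $\varepsilon\sqrt{K_N/(8\lambda)}$.

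### 5.2 Lower Bound

The extremal networks consist of layers of geometrically increasing size. Full sensors on the outside provide the margin. Every inner position holds two cameras, tilted slightly in opposite directions. Their transverse effects cancel, while a small longitudinal push accumulates from layer to layer.

**Lemma 3.** *Let $a>b\ge1$ be integers such that*
$$\lambda_0\triangleq\min\big\{2(\sqrt a-\sqrt b)^2,\ 3-2\sqrt{a/b}\big\}>0.$$
*Put $A\triangleq a+1$, $g\triangleq A-b$, and $\theta\triangleq2a/(2a+1)$. For every $W\ge2$, there is a network of cameras and full sensors with margin $\lambda_0$ and $\Gamma\ge W$. For some integer $D\ge1$, its size satisfies*
$$N\le2b(D+A)(A/b)^D,\qquad\theta(D+1)\le4gW^2+\frac Ag\big(1+\ln(2W)\big). \tag{13}$$
*The margin $\lambda_0$ persists if all cameras are switched off. For $(a,b)=(2,1)$, the maximum degree is six.*

*Proof.* **Step 1: the profile.** Set $w_0=W$ and $\delta_{-1}=0$. As long as $w_l\ge1$, define $\delta_l$ and $w_{l+1}$ by
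$$A\delta_l-b\delta_{l-1}=\frac{\theta}{8w_l},\qquad w_{l+1}=w_l-\delta_l. \tag{14}$$
By induction, $w_l$ decreases and
$$\frac{\theta}{8AW}\le\delta_l\le\frac1{8gw_l}.$$
Hence there is a first index $D$ with $w_{D+1}<1$. It satisfies $D\ge1$ and $w_{D+1}\ge1/2$.

Multiplying the first equation of (14) by $w_l$ and summing by parts over $0\le l\le D$ gives
$$\frac{\theta(D+1)}8=\frac g2\big(W^2-w_{D+1}^2\big)+\Big(\frac g2+b\Big)\sum_{l=0}^D\delta_l^2+b\,w_{D+1}\delta_D.$$
Here $w_{D+1}\delta_D\le1/(8g)$, and
$$\delta_l^2\le\frac{\delta_l}{8gw_l}\le\frac1{8g}\ln\frac{w_l}{w_{l+1}}.$$
The logarithms sum to at most $\ln(2W)$. Since $g/2+b\le A$, the second inequality in (13) follows.

**Step 2: the graph.** Form layers $0,\dots,D$ of sizes $n_0=b$ and $n_{l+1}=\lceil an_l/b\rceil$, and number each layer from zero. Join node $j$ of layer $l+1$ to the nodes $jb,\dots,jb+b-1$ of layer $l$, taken modulo $n_l$.

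Since $n_l\ge b$, each node of layer $l+1$ has exactly $b$ inward neighbors. Since $a\le bn_{l+1}/n_l<A$, each node of layer $l<D$ has $a$ or $A$ outward neighbors. Attach $a$ separate leaves to each node of layer $D$, and call the leaves layer $D+1$. This base graph is connected, because its first two layers form a complete bipartite graph. Denote its Laplacian by $\mathcal L_0$ and its degrees by $\deg_i$.

To obtain $\mathcal G$, replace each base node $i$ by twins $(i,+)$ and $(i,-)$. Replace each base edge by all four edges between the corresponding pairs. The first inequality in (13) follows from $n_l\le n_D\le b(A/b)^D$ for $l\le D$. For $(a,b)=(2,1)$, the base graph is a binary tree, so $\Delta=6$.

**Step 3: the sensors and the margin.** Give the twins of each leaf the sensor $I_3$ and the bias $(-1,0,0)^\top$. For $i$ in layer $l\le D$, put $s_l\triangleq1/(2w_l)$, $c_l\triangleq\sqrt{1-s_l^2}$, and
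$$C_{(i,\pm)}=\begin{bmatrix}s_l&\pm c_l&0\\0&0&1\end{bmatrix},\qquad v_{(i,\pm)}=\begin{bmatrix}-1\\0\end{bmatrix}.$$

Let $B$ be the diagonal indicator of the full sensors. With or without the cameras, $\mathcal H\succeq(\mathcal L+B)\otimes I_3$. Let $h$ equal $\xi^l$ on layer $l$, where $\xi\triangleq\sqrt{b/a}$. On layers $0,\dots,D$,
$$\frac{((\mathcal L+B)h)_i}{h_i}\ge2a(1-\xi)-2b(\xi^{-1}-1)=2(\sqrt a-\sqrt b)^2.$$
On the last layer, this ratio is $3-2/\xi$. By (G1), the network has margin $\lambda_0$.

**Step 4: the displacement.** Let $x$ be the unique solution of $\mathcal Hx+\mathbf C^\top v=0$. This equation is invariant under negating the third coordinate. It is also invariant under exchanging all twins while negating the second coordinate. Hence $x_{(i,\pm)}=(X_i,\pm Y_i,0)^\top$.

For $i$ in layer $l\le D$, the equations are
$$2(\mathcal L_0X)_i=s_lr_i,\qquad2\deg_iY_i=c_lr_i,\qquad r_i\triangleq1-s_lX_i-c_lY_i.$$
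Eliminating $Y_i$ gives
$$2(\mathcal L_0X)_i+\theta_is_l^2X_i=\theta_is_l,\qquad\theta_i\triangleq\frac{2\deg_i}{2\deg_i+c_l^2}\ge\theta. \tag{15}$$
At a leaf, the equation is
$$2(\mathcal L_0X)_i+X_i=1. \tag{16}$$

Regard $w$ as the function equal to $w_l$ on layer $l$. On layers $l\le D$, (14) yields
$$2(\mathcal L_0w)_i\le2(A\delta_l-b\delta_{l-1})=\frac\theta{4w_l}\le\theta_is_l(1-s_lw_l).$$
At a leaf, $2(\mathcal L_0w)_i+w_{D+1}=w_{D+1}-2\delta_D\le1$. Thus $w$ is a subsolution of (15)–(16), and (G2) gives $X\ge w$. In particular, $X\ge W$ on layer $0$. Since $\|v\|_\infty=1$, it follows that $\Gamma\ge W$. $\square$

### 5.3 Optimal Accuracy

**Theorem 2.** *Under Assumptions 1 and 2, the following statements hold.*

*(a) Every network with margin $\lambda$ satisfies*
$$\Gamma\le\mathcal E/\varepsilon\le\gamma\le\sqrt{K_N/(8\lambda)}.$$

*(b) Fix $\lambda\in(0,1)$. As $N\to\infty$, the supremum over networks with at most $N$ agents and margin $\lambda$ satisfies*
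$$\sup\frac{\mathcal E}{\varepsilon}=\sqrt{\frac{\ln N}{8\lambda}}+O\Big(\frac{\ln\ln N}{\sqrt{\ln N}}\Big). \tag{17}$$
*The implied constant depends only on $\lambda$. The same formula holds for $\Gamma$ and $\gamma$, and it remains valid if only cameras and full sensors are allowed.*

*(c) There are an absolute constant $c>0$ and arbitrarily large networks of cameras and full sensors, with maximum degree six and margin $1/6$, for which $\mathcal E\ge c\,\varepsilon\sqrt{\ln N}$.*

*Proof.* (a) Letting $\Omega\to\infty$ and then $\sigma\to0$ in Theorem 1 gives $\mathcal E\le\gamma\varepsilon$. Lemma 2 bounds $\gamma$.

For the lower bound, take $f=0$. Choose a constant $v$ with $\|v\|_\infty=\varepsilon$ such that $x\triangleq\mathcal H^{-1}\mathbf C^\top v$ has $\|x\|_\infty=\Gamma\varepsilon$. Let $e(t)$ be a trajectory of any $\eta$-feedback under the bias $v$. By (2), the trajectory $e(t)+2x$ under the bias $-v$ produces the same $\eta$. It therefore receives the same input and is also a closed-loop trajectory. At least one of the two has limit superior at least $\Gamma\varepsilon$ in $\|\cdot\|_\infty$.

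(b) The upper bound follows from (a). For the lower bound, apply Lemma 3 with
$$b=\lceil W^4\rceil,\qquad a=\big\lceil(\sqrt b+\sqrt{\lambda/2})^2\big\rceil,\qquad W\to\infty.$$
Then $2(\sqrt a-\sqrt b)^2\ge\lambda$ and $3-2\sqrt{a/b}\to1$. Hence the network has margin $\lambda$ for large $W$.

Furthermore, $g=\sqrt{2\lambda b}+O(1)$. This gives $g^2/b=2\lambda+O(W^{-2})$, while $\theta^{-1}=1+O(W^{-4})$. By (13), $D=O(W^4)$ and
$$D\ln\frac Ab\le\frac{Dg}b\le\frac1\theta\Big(\frac{4g^2}bW^2+\frac Ab\big(1+\ln(2W)\big)\Big)=8\lambda W^2+O(\ln W).$$
The logarithm of the number of agents is therefore at most $8\lambda W^2+O(\ln W)$.

Given a large $N$, define $W$ by $8\lambda W^2=\ln N-c'\ln\ln N$, with $c'$ a sufficiently large constant. The resulting network has at most $N$ agents and $\Gamma\ge W$. Together with (a), this proves (17).

(c) Take $(a,b)=(2,1)$. Then $\lambda_0=3-2\sqrt2>1/6$, and (13) gives $\ln N=O(W^2)$. By (a), $\mathcal E\ge\varepsilon W$, and $N\to\infty$ as $W\to\infty$. $\square$

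The networks used for the sharp constant in (b) have degree $O(\ln^2N)$. In (c), the entire spectrum of $\mathcal H$ lies in $[1/6,13]$. No bound on $\mathcal E/\varepsilon$ in terms of the degree and the extreme eigenvalues of $\mathcal H$ alone is therefore possible.

## 6 Design Implications

A processor that receives all $d_{i,j}$ and $y_i$ separately can locate the target within $\varepsilon/\sqrt\lambda$ by least squares, because $\frac1N\sum_iC_i^\top C_i\succeq\lambda I_3$. The additional factor $\sqrt{(\ln N)/8}$ in (17) is the cost of merging these measurements into $\eta$. This cost is modest at practical sizes. For example, $K_N\le27$ for $N\le10^6$, so that $\mathcal E<1.84\,\varepsilon/\sqrt\lambda$.

### 6.1 Size-Independent Accuracy

The construction in Lemma 3 uses many sensor orientations, rapid growth of the graph, and unit weight on the inter-agent term. Removing any one of these features removes the dependence on $N$.

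Part (a) below uses Meshulam's theorem [15] (see also [16, Fact 1.1]). It states that every sequence generated by successive orthogonal projections onto members of a finite family of affine subspaces of a Euclidean space is bounded.

**Theorem 3.**

*(a) If the nonzero $C_i$ belong to a finite set of normalized sensors, then $\gamma$ is bounded by a constant depending only on that set. Two cases are explicit.*

- *If all nonzero sensors are full, then $\Gamma=\gamma=1$.*
- *If all nonzero sensors are full sensors or cameras, and distinct boresight lines form angles of at least $\alpha\in(0,\pi/2]$, then $\gamma\le\csc(\alpha/2)$. Equality holds, also for $\Gamma$, when all are cameras and exactly two boresights occur, at angle $\alpha$.*

*(b) For a network with margin $\lambda$, let $\vartheta>0$ solve $\Delta(\cosh\vartheta-1)=\lambda/2$, and put $N_\vartheta\triangleq\max_{o\in\mathcal V}\sum_i\mathrm e^{-2\vartheta\operatorname{dist}(o,i)}$. Then*
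$$\gamma\le\sqrt{2\ln(4N_\vartheta)/\lambda}.$$
*For fixed $\lambda$, this bound is uniform over graphs whose ball sizes obey a common polynomial bound.*

*(c) Suppose that a network has margin $\lambda$, and that the term $\sum_jd_{i,j}$ in $\eta_i$ is multiplied by $k\triangleq\lceil\ln N\rceil$. The reweighted interaction matrix has $\gamma\le\mathrm e^{1/4}/\sqrt\lambda$.*

*Proof.* (a) Write (7) as
$$\dot x_i=\sum_{j\in\mathcal N_i}(x_j-x_i)+\big(\Pi_{C_i,v_i}(x_i)-x_i\big),\qquad\Pi_{C,v}(x)\triangleq x-C^\top(Cx+v).$$
Suppose that a compact convex set $\mathcal K\ni0$ is mapped into itself by every admissible $\Pi_{C,v}$. Euler steps of length at most $1/(\Delta+1)$ are then convex combinations of points of $\mathcal K$. Passing to the limit shows that every $x_i(t)$ remains in $\mathcal K$.

For a normalized $C$, the map $\Pi_{C,v}$ is the projection onto $\{x:Cx+v=0\}$. Consider the finitely many projections for which $C$ lies in the given set and $v$ has entries $\pm1$. The orbit of the origin under all their finite products is bounded. Otherwise, by nonexpansiveness, suitable products would carry any given point arbitrarily far, and concatenating them would contradict Meshulam's theorem. Since $\Pi_{C,v}(x)$ is affine in $(x,v)$, the closed convex hull of this orbit serves as $\mathcal K$.

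For full sensors, the unit ball serves as $\mathcal K$. The biases $v_i=-C_ix$ with a unit vector $x$ show that $\Gamma\ge1$.

For cameras, let $\mathcal K$ be the convex hull of the cylinders
$$Z_\nu\triangleq\{x:\|(I-\nu\nu^\top)x\|\le1,\ |\nu^\top x|\le\cot(\alpha/2)\}$$
over the unit boresight vectors $\nu$. If $x\in Z_\nu$ and another boresight $\nu'$ forms the angle $\phi\in[\alpha,\pi/2]$ with $\nu$, then
$$|\nu'^\top x|\le\cot(\alpha/2)\cos\phi+\sin\phi\le\cot(\alpha/2).$$
The last inequality is equivalent to $\cot(\phi/2)\le\cot(\alpha/2)$. Hence a camera with boresight $\nu'$ maps $\mathcal K$ into $Z_{\nu'}$. A full sensor maps $\mathcal K$ into the unit ball, which lies in every cylinder. Thus $\gamma\le\csc(\alpha/2)$.

For equality, take $x$ of norm $\csc(\alpha/2)$ on the bisector of the two boresights. The biases $v_i=-C_ix$ have norm at most one, and they place every agent at $x$.

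(b) Fix $o\in\mathcal V$. For $\dot x=-\mathcal Hx$, let $z_i\triangleq\pi_ix_i$ with $\pi_i\triangleq\mathrm e^{-\vartheta\operatorname{dist}(o,i)}$. Then
$$\frac12\frac d{dt}\|z\|^2=-z^\top\mathcal Hz+\sum_{\{i,j\}\in E}\Big(\frac{\pi_i}{\pi_j}+\frac{\pi_j}{\pi_i}-2\Big)z_i^\top z_j\le-\frac\lambda2\|z\|^2.$$
Since $o$ is arbitrary, $\|\mathrm e^{-t\mathcal H}\|_\infty\le\sqrt{N_\vartheta}\,\mathrm e^{-\lambda t/2}$. This bound equals $1/2$ at $t_0\triangleq\ln(4N_\vartheta)/\lambda$.

In (7), any index maximizing $\|x_i\|$ satisfies
$$\tfrac d{dt}\|x_i\|^2\le-2\|C_ix_i\|^2+2\|C_ix_i\|\le\tfrac12.$$
Hence $\|x(t)\|_\infty\le\sqrt{t/2}$. Splitting the past input into windows of length $t_0$ gives $\gamma\le\sqrt{t_0/2}\sum_{j\ge0}2^{-j}=\sqrt{2t_0}$.

(c) Reweighting replaces $\kappa_p$ in (9) by $k\kappa_p\ge k/p$. Therefore $\kappa=1/2$ is admissible in (10) for all $p\le2k$. This gives $V_{2k}\le\lambda^{-2k}$, and so $\gamma\le N^{1/(4k)}/\sqrt\lambda\le\mathrm e^{1/4}/\sqrt\lambda$. $\square$

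By part (a), switching off the cameras in the networks of Lemma 3 reduces $\mathcal E$ from at least $W\varepsilon$ to exactly $\varepsilon$.

### 6.2 Comparison with Proportional-Derivative Feedback

The extra factor $\mathcal H$ in (5) matters when the errors vary in time. With $f=0$ and the Lb-DNN term removed, the controller of [1] has the transfer form
$$u=(k_Ds+k_P)\big(\mathcal He+F(s)\mathbf C^\top v\big), \tag{18}$$
where $k_D,k_P>0$ and $F$ is a stable scalar transfer function with $F(0)=1$. On trees, such laws exhibit the string instability known for asymmetric platoons [17].

**Proposition 1.** *Let $f=0$, and fix $k_D,k_P,F$ in (18). Consider complete binary trees in which exactly the leaves sense the target, each with $C_i=I_3$. These networks have margin $1/6$. There are $c,\varsigma>0$, independent of $N$, such that a sinusoidal error of amplitude $\varepsilon$ produces $\limsup_{t\to\infty}\|e\|_\infty\ge c\,\varepsilon N^\varsigma$.*

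*Proof.* The margin follows from (G1) with $h=2^{-l/2}$ at depth $l$. Apply the same error, of frequency $\omega$ and fixed direction, at all leaves of a tree of depth $D$. Put $z\triangleq-\omega^2/(k_P+\mathrm ik_D\omega)$. The steady-state amplitudes at depth $l$ satisfy
$$2x_1=(2+z)x_0,\qquad2x_{l+1}=(3+z)x_l-x_{l-1},\qquad(2+z)x_D-x_{D-1}=-F(\mathrm i\omega)\varepsilon.$$
The characteristic roots of the recursion are $1+z+O(z^2)$ and $\frac12+O(z)$. Since $z=-\omega^2/k_P+O(\omega^3)$, a small fixed $\omega$ makes them distinct and of modulus at most some $\xi<1$, with $F(\mathrm i\omega)\ne0$.

Hence $|x_l|\le c_1\xi^l|x_0|$, with $c_1$ independent of $D$. The leaf equation then forces $|x_0|\ge c_2\varepsilon\xi^{-D}$ for some $c_2>0$. The claim follows from $N=2^{D+1}-1$. $\square$

On the same trees with $f=0$, equations (6) and (12) and Theorem 3(a) bound the ultimate error of (4)–(5) by $\beta^2\varepsilon$ at every bandwidth.

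## 7 Conclusion

The margin of trackability limits the effect of target measurement errors on a typical servicer, but it does not give a size-independent limit for the worst servicer. With exact inter-agent measurements and control based on the neighborhood error, the optimal amplification on the worst network of fixed margin $\lambda\in(0,1)$ is $\sqrt{\ln N/(8\lambda)}+o(1)$. Constant biases force this value, so learning the dynamics from the same signals cannot reduce it. A distributed position-only controller approaches it at high bandwidth. Thrust limits are not treated, and the sharp constant under a fixed degree bound remains open.
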